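# Non-asymptotic analysis of the local minima of the least trimmed squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least trimmed squares (LTS) objective is the minimum of $\binom nh$ quadratic functions. The theory of the estimator concerns its global minimizer, while software returns a local one. This article determines how many local minima there are and how far apart they lie, for Gaussian regression data whose dimension $p$ may be as large as a small multiple of $n$.

An exact formula is given for the expected number of local minima. It shows that this number is $\theta^{-p}e^{O(p^2/n)}$, where $\theta$ is the variance of the trimmed standard normal law. At 50% trimming the base is $1/\theta\approx7.01$. For $p\ge\log n$, with probability exponentially close to one, the number of local minima is $e^{\Theta(p)}$ and they form a set whose diameter has exact order $p/n$, the square of the estimation error. Concentration steps come within $O(p/n)$ of the LTS from every starting point in $O(\log(n/p))$ iterations. With high probability the exact LTS can be computed in time $e^{O(p)}n^{O(1)}$.

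**Key words and phrases:** least trimmed squares, local minima, concentration steps, Kac–Rice formula, finite sample bounds, exact computation.

## 1 Introduction

### 1.1 The least trimmed squares and its local minima

Consider the linear model
$$y_i=x_i^\top\beta_0+e_i,\qquad i=1,\dots,n,$$
with $\beta_0\in\mathbb R^p$, design matrix $X$ and residuals $r_i(\beta)=y_i-x_i^\top\beta$. For $J\subset\{1,\dots,n\}$ put
$$Q_J(\beta)=\sum_{i\in J}r_i(\beta)^2,\qquad S_J=\sum_{i\in J}x_ix_i^\top,\qquad G_J(\beta)=\sum_{i\in J}x_ir_i(\beta).$$
The least squares fit on $J$ is $b_J=\beta+S_J^{-1}G_J(\beta)$, for any $\beta$. Its residual sum of squares is $\mathrm{RSS}(J)=Q_J(b_J)$. The LTS estimator $\widehat\beta$ of Rousseeuw (1984) minimizes
$$Q(\beta)=\min_{|J|=h}Q_J(\beta).$$

Let $H(\beta)$ index the $h$ smallest absolute residuals, with ties broken arbitrarily, and let $\tau(\beta)$ be the largest of these $h$ values. A *concentration step* is the map $\beta\mapsto b_{H(\beta)}$. The FAST-LTS algorithm of Rousseeuw and Van Driessen (2006) iterates this map from random starts. The iteration stops at a set of the following kind.

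**Definition 1.1 Stable set.** A set $J$ with $|J|=h$ is *stable* if
$$\max_{i\in J}|r_i(b_J)|<\min_{j\notin J}|r_j(b_J)|.$$

Stable sets correspond to the local minima of $Q$ (Lemma 2.1). Their number is denoted by $\mathcal N$.

One line of earlier work treats the global minimizer. Its asymptotics for fixed $p$ are given in Víšek (2006) and Zuo (2024). The exact algorithms of Mount et al. (2014) and Klouda (2015) examine on the order of $n^{p+1}$ candidates. Meng et al. (2026) give a recent branch-and-bound method.

A second line treats what is actually computed. Hawkins and Olive (2002) showed that a fixed number of random starts with limited refinement gives an inconsistent estimator. They stressed that results on $\widehat\beta$ need not apply to the output of an algorithm. For fixed $p$, Johansen and Nielsen (2013) analyzed the related iterated Huber-skip estimator up to terms $o_P(n^{-1/2})$. In growing dimension, Bhatia et al. (2015), Yang et al. (2018) and Shen and Sanghavi (2019) bound the error of iterates or stationary points. With noisy data and a fixed trimmed fraction, their bounds do not tend to zero.

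Less is known about the number of local minima. For the least median of squares, Krivulin (1992) found it to be $\binom{p+\lfloor(n-1)/2\rfloor}{p}$. Kac–Rice methods have been applied to smooth empirical risks (Asgari et al. (2025), Maillard et al. (2026)). Wang et al. (2026) use them to show that a nonsmooth empirical risk need not inherit a benign population landscape. We know of no earlier determination, for the LTS, of the number of local minima or of the order of their spread.

### 1.2 Non-asymptotic analysis

The starting point of this article is Zuo (2025). That paper splits the penalized LTS objective into $L=\binom nh$ convex pieces and obtains finite sample error bounds by a union bound over them. The bounds contain $\log L$, which is of order $n$ when a fixed fraction is trimmed. This raises two questions. How many of the $L$ pieces contain a local minimum? How much does it matter which one is found? For the unpenalized LTS we obtain the following answers.

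- The effective number of pieces is $e^{\Theta(p)}$. For fixed $p$, its mean tends to the finite limit $\theta^{-p}$ as $n\to\infty$.
- The local minima are spread over a distance of exact order $p/n$, while each has error of order $\sqrt{p/n}$.

Throughout we assume

**A:** the $x_i$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ nonsingular, and the $e_i$ are i.i.d. $N(0,\sigma^2)$, independent of the $x_i$.

By equivariance we take $\beta_0=0$, $\sigma=1$ and $\Sigma=I$, so that $\xi_i=(x_i,y_i)\sim N(0,I_{p+1})$. In the general case, read the distance $\|\beta-\beta'\|$ as $\|\Sigma^{1/2}(\beta-\beta')\|/\sigma$.

Fix $\bar\alpha<1$ and suppose that $\alpha=h/n\in[1/2,\bar\alpha]$. The letters $c$ and $C$ denote positive constants that depend only on $\bar\alpha$ and may change from line to line. Matrix norms are operator norms. For a standard normal $Z$ with density $\phi$, put
$$F(t)=P(|Z|\le t),\qquad \tau_0=F^{-1}(\alpha),$$
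$$\theta=E\big(Z^2\,\big|\,|Z|\le\tau_0\big),\qquad \kappa=1-\theta=\frac{2\tau_0\phi(\tau_0)}{\alpha}.$$

Section 2 computes the expected number of local minima. Section 3 bounds their spread and their typical number. Section 4 contains concluding remarks, and the longer proofs are collected in the Appendix.

## 2 The expected number of local minima

The following characterization is known; see Klouda (2015).

**Lemma 2.1** Almost surely, $J\mapsto b_J$ is a bijection from the stable sets to the local minima of $Q$.

**Proof:** Let $b$ be a local minimum and let $Q_J(b)=Q(b)$. Since $Q_J\ge Q$, the point $b$ locally minimizes $Q_J$, so $b=b_J$. Almost surely no residual of $b_J$ outside $J$ ties in absolute value with one inside. Hence $J$ is stable. Conversely, if $J$ is stable, then $Q=Q_J$ near $b_J$ and $J=H(b_J)$. $\square$

**Theorem 2.1** Assume that **A** holds.

(i) Let $1\le p<h<n$. Let $Z_1,\dots,Z_n$ be standard normal and $W\sim\mathrm{Beta}(h-p,p)$, all independent. Then
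$$E\,\mathcal N=\binom nh\,P\Big(W\max_{i\le h}|Z_i|<\min_{j>h}|Z_j|\Big).$$

(ii) If $1\le p\le cn$, then
$$\Big|\log E\,\mathcal N-p\log\frac1\theta\Big|\le\frac{Cp^2}{n}.$$

**Proof:** Part (i) rests on rotation invariance, and part (ii) on the moment generating function of $\log W$. See the Appendix. $\square$

**Remarks 2.1**

**(i)** When $p=o(\sqrt n)$, one has $E\,\mathcal N\sim\theta^{-p}$. The base is about $7.01$ for $h=n/2$ and about $2.71$ for $h=3n/4$. In contrast to the least median of squares, the mean count stays bounded as $n$ grows.

**(ii)** Near $\beta_0$, each piece $Q_{H(\beta)}$ has Hessian close to $2hI$, while the population objective has Hessian $2h\theta I$. The count $\theta^{-p}$ is the ratio of the two determinants.

**(iii)** First-moment counts of locally stable states go back to Tanaka and Edwards (1980) for spin glasses. Such a mean may be dominated by rare samples, so the typical count needs a separate argument. It is given in Section 3.2.

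## 3 Finite sample bounds on the spread and the number of local minima

Fix a confidence parameter $q$ with $p\le q\le cn$, and put $\delta=q/n$.

### 3.1 Bound on the spread

It is convenient to allow a small slack in the trimming.

**Definition 3.1 Cut.** A triple $(\beta,\tau,J)$ is a *cut* if $|r_i(\beta)|\le\tau+\delta$ for $i\in J$ and $|r_i(\beta)|\ge\tau-\delta$ for $i\notin J$.

Write $s^2=1+\|\beta\|^2$ and $\omega=(-\beta,1)/s$, so that $r_i(\beta)=s\,\omega^\top\xi_i$.

**Lemma 3.1** With probability at least $1-Ce^{-q}$, one has $\|n^{-1}\sum_i\xi_i\xi_i^\top-I\|\le C\sqrt\delta$, and every cut with $|J|=h$ satisfies
$$\Big|\frac\tau s-\tau_0\Big|+\Big\|\frac1h\sum_{i\in J}\xi_i\xi_i^\top-(I-\kappa\omega\omega^\top)\Big\|+\Big\|b_J-\frac{\kappa\beta}{1+\theta\|\beta\|^2}\Big\|\le C\sqrt\delta.\tag{1}$$

**Proof:** See the Appendix. $\square$

Call $\beta$ *regular* for a sample if
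$$\|\beta\|\le C_0\sqrt\delta,\quad |\tau(\beta)-\tau_0|\le C_0\sqrt\delta,\quad Q(\beta)\ge h\theta/2,\quad \|X\|^2\le2n.$$
For a local minimum $b$, (1) gives $\|b\|\le\kappa\|b\|+C\sqrt\delta$. So for a suitable constant $C_0$, every local minimum is regular on the event of Lemma 3.1.

To get below the scale $\sqrt\delta$, one must study the sample near a point that the sample itself selects. The next lemma reduces this to a fixed point. It replaces the factor $L$ of the union bound by $e^{O(q)}$.

For fixed $\beta$, let $\rho\in\mathbb R^n$ have entries $r_i(\beta)\mathbf 1\{i\in H(\beta)\}$. Define the *projected sample* by
$$\zeta=X^\top\rho/\|\rho\|^2,\qquad X^\beta=X-\rho\zeta^\top,\qquad y^\beta=r(\beta)+X^\beta\beta.$$
It has the same residuals at $\beta$ as the original sample.

**Lemma 3.2** There is a constant $C_1$, depending only on $\bar\alpha$, with the following property. If $f(\beta,X,y)\ge0$ is measurable and vanishes unless $\beta$ is regular for $(X,y)$, then
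$$E\sum_{b\text{ local minimum}}f(b,X,y)\le e^{C_1q}\sup_\beta E f(\beta,X^\beta,y^\beta).$$

**Proof:** This follows from an identity of Kac–Rice type. See the Appendix. $\square$

**Lemma 3.3** For each $\varepsilon>0$ there are $K,d_0,\delta_0>0$ such that, if $\delta\le\delta_0$, the following holds with probability at least $1-Ce^{-q}$. Let $b$ be any local minimum and let $K\delta\le d\le d_0$. Then every cut $(\beta,\tau,J)$ with $\|\beta-b\|\le d$ and $|\tau-\tau(b)|\le d$ satisfies

(a) $|J\,\triangle\,H(b)|\le Cnd$;

(b) $\big|\,|J|-h-2n\phi(\tau_0)(\tau-\tau(b))\big|\le\varepsilon nd$;

(c) $\|G_J(\beta)+h\theta(\beta-b)\|\le\varepsilon nd$.

**Proof:** As in Pollard (1991), convexity turns pointwise bounds into uniform ones. Lemma 3.2 carries them to the local minima. See the Appendix. $\square$

These lemmas give the first main result of this section.

**Theorem 3.1** Assume that **A** holds and that $p\le q\le cn$. Each of the following holds with probability at least $1-Ce^{-q}$.

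(i) Any two local minima $b,b'$ satisfy
$$\|b-b'\|\le\frac{Cq}{n},\qquad |H(b)\,\triangle\,H(b')|\le Cq.$$

(ii) For every starting vector, all iterates of the concentration step from step $C\log(n/q)$ onward lie within $Cq/n$ of $\widehat\beta$.

(iii) If $\varepsilon>0$ and $q/n\le\delta_0(\varepsilon)$, then every local minimum $b$ satisfies
$$\Big\|b-\beta_0-\frac1{h\theta}\sum_{i\in H(\beta_0)}x_ie_i\Big\|\le\varepsilon\sqrt{q/n}.$$

**Proof:** See the Appendix. $\square$

**Corollary 3.1** Under the same assumpt, an algorithm using $e^{Cq}n^C$ arithmetic operations returns the exact LTS with probability at least $1-Ce^{-q}$.

**Proof:** See the Appendix. $\square$

**Remarks 3.1**

**(i)** The bounds in parts (i) and (ii) on the distance contain no logarithmic factor. For fixed $p$, all local minima agree up to $O_P(1/n)$.

**(ii)** Given the errors, the linear term in part (iii) is Gaussian with covariance $(1+o_P(1))I/(h\theta)$. Hence, if $p\to\infty$ and $p/n\to0$, then uniformly over local minima
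$$\|b-\beta_0\|^2=(1+o_P(1))\,\frac{p}{h\theta}.$$

**(iii)** For model **A**, this answers the concern of Hawkins and Olive (2002). One arbitrary start, iterated to convergence, is equivalent to the exact LTS to first order whenever $p/n\to0$.

**(iv)** The algorithm of Corollary 3.1 runs in polynomial time when $p\le q=O(\log n)$.

### 3.2 Bound on the typical number

In this subsection $q=p\ge\log n$, and $H=H(\widehat\beta)$. The global minimizer cannot be improved by exchanging two observations, which is the optimality condition used by Hawkins (1994). This condition is strictly stronger than stability, and the room between the two yields many stable sets.

**Lemma 3.4** There is a constant $c_0>0$ such that the following holds with probability at least $1-Ce^{-p}$. Let $f\in[-c_0\delta,c_0\delta]^n$ be arbitrary, and let $J$ minimize $\mathrm{RSS}(J)+\sum_{j\in J}f_j$ over sets of size $h$. Then
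$$\min_{j\notin J}r_j(b_J)^2-\max_{i\in J}r_i(b_J)^2\ge c_0\delta.\tag{2}$$
In particular, $J$ is stable.

**Proof:** See the Appendix. $\square$

We next take $f$ random and show that the minimizer responds to it. Probing a ground state with weak random fields is a standard device for disordered systems; see Aizenman and Wehr (1990).

**Lemma 3.5** One can define a random vector $w\in[-2\tau_0,2\tau_0]^n$ and uniform random signs $R_1,\dots,R_n$, independent of each other and of $(X,y,w)$, with the following property. With probability at least $1-Ce^{-cp}$, some set $J$ of size $h$ satisfies (2) and
$$\sum_jR_jw_j\big(\mathbf 1_J(j)-\mathbf 1_H(j)\big)\le-cp.\tag{3}$$

**Proof:** See the Appendix. $\square$

**Theorem 3.2** Assume that **A** holds and that $\log n\le p\le cn$. With probability at least $1-Ce^{-cp}$,
$$e^{cp}\le\mathcal N\le e^{Cp}\qquad\text{and}\qquad \frac{cp}{n}\le\max_{b,b'}\|b-b'\|\le\frac{Cp}{n},$$
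where the maximum is over pairs of local minima.

**Proof:** See the Appendix. $\square$

## 4 Concluding remarks

The LTS objective has exponentially many local minima even when the model is exactly Gaussian and there are no outliers. More data draws them together, at rate $p/n$, but does not remove them. Under model **A** with $p/n$ small, the choice among them is statistically negligible.

Several questions remain open. Theorem 3.2 gives the order of the typical value of $\log\mathcal N$ but not its leading constant, which may be smaller than the constant in Theorem 2.1. We have not proved that FAST-LTS needs exponentially many starts to find the global minimizer. The proofs assume Gaussian covariates and errors, with no intercept, penalty or contamination. For the sparse penalized LTS, it is natural to ask whether the same results hold with $p$ replaced by the size of the active set.

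## Appendix: Proofs of main results

### Proof of Theorem 2.1

(i) It suffices to find the probability that $J=\{1,\dots,h\}$ is stable. By normal regression theory, $\mathrm{RSS}(J)\sim\chi^2_{h-p}$ is independent of $b_J$, and
$$B_1=\frac1{1+\|b_J\|^2}\sim\mathrm{Beta}\Big(\frac{h-p+1}2,\frac p2\Big).$$
Multiplying $(X_J,y_J)$ on the left by an orthogonal matrix preserves its law, $b_J$ and $\mathrm{RSS}(J)$. So the direction of the residual vector on $J$ is uniform and independent of these two quantities.

That residual vector therefore has the law of $\sqrt{B_2}\,(Z_1,\dots,Z_h)$, with an independent $B_2\sim\mathrm{Beta}((h-p)/2,p/2)$. Given the observations in $J$, the other residuals are i.i.d. $N(0,1/B_1)$. Hence
$$P(J\text{ is stable})=P\Big(\sqrt{B_1B_2}\,\max_{i\le h}|Z_i|<\min_{j>h}|Z_j|\Big).$$
The duplication formula for the gamma function gives
$$E(B_1B_2)^{m/2}=\frac{\Gamma(h-p+m)\Gamma(h)}{\Gamma(h-p)\Gamma(h+m)}.$$
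These are the moments of $W$, which proves (i).

(ii) Put $\ell=-\log W$. For $\lambda<h-p$,
$$Ee^{\lambda\ell}=\prod_{j=1}^p\frac{h-j}{h-j-\lambda}.\tag{4}$$
The variable $F(\min_{j>h}|Z_j|)$ has density $(n-h)(1-u)^{n-h-1}$. Multiplied by $\binom nhu^h$, this becomes the density of $V\sim\mathrm{Beta}(h+1,n-h)$. With $T=F^{-1}(V)$ independent of $\ell$, part (i) gives
$$E\,\mathcal N=E\Big(\frac{F(Te^\ell)}{F(T)}\Big)^h.\tag{5}$$

The function $k(t)=tF'(t)/F(t)=1-E(Z^2\mid|Z|\le t)$ decreases from 1 to 0. Also $k(\tau_0)=\kappa$, and $tk'(t)$ is bounded. Hence
$$k(T)\ell-C\ell^2\le\log\frac{F(Te^\ell)}{F(T)}\le k(T)\ell.\tag{6}$$
We have $|EV-\alpha|\le1/n$, and $V$ is sub-Gaussian with variance proxy at most $1/(4n)$ (Marchal and Arbel (2017)). Taylor's formula then gives $|Ek(T)-\kappa|\le C/n$.

For the lower bound, tilt the law of $\ell$ by $e^{h\kappa\ell}$. By (4), under the tilted law $\ell$ is a sum of independent exponential variables with rates $h\theta-j$. Its mean is at most $Cp/n$ and its second moment at most $Cp^2/n^2$. Jensen's inequality and (6) give
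$$E\,\mathcal N\ge e^{-Cp^2/n}\prod_{j=1}^p\frac{h-j}{h\theta-j}\ge\theta^{-p}e^{-Cp^2/n}.$$

For the upper bound, let $\mathcal A=\{|V-\alpha|\le(1-\bar\alpha)/2\}$. On $\mathcal A$, (4) and (6) bound the conditional expectation in (5), given $T$, by
$$(1-k(T))^{-p}e^{Cp^2/n}\le\theta^{-p}\exp\big\{pa(V-\alpha)+Cp(V-\alpha)^2+Cp^2/n\big\},$$
for some constant $a$ with $|a|\le C$. Since $V$ is sub-Gaussian and $p\le cn$, the right side has expectation at most $\theta^{-p}e^{Cp^2/n}$.

Off $\mathcal A$, use $F(Te^\ell)/F(T)\le\min(e^\ell,1/V)$. By (4) and Cauchy–Schwarz, the contribution to (5) is at most
$$Ee^{(h-p-1)\ell}\;E\big(V^{-p-1};\mathcal A^c\big)\le\binom{h-1}{p}C^pe^{-cn}.$$
This is at most $C/n$ when $p/n$ is small enough. $\square$

### Proof of Lemma 3.1

Let $P_n$ be the empirical measure of the $\xi_i$. The slabs $D=\{\xi:|\omega^\top\xi|\le t\}$, with $\|\omega\|=1$ and $t\le\infty$, form a VC class of dimension at most $Cp$. We claim that, with probability at least $1-Ce^{-q}$,
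$$\sup_D\Big(|(P_n-P)\mathbf 1_D|+\|(P_n-P)\xi\xi^\top\mathbf 1_D\|\Big)\le C\sqrt\delta.\tag{7}$$

The bound on the first term is the VC inequality. For the second, fix a unit vector $u$ and split $(u^\top\xi)^2$ at the level $m=C\log(1/\delta)$.

- Below $m$, we have a VC class multiplied by a fixed function of bounded $L_2$ norm. The expected supremum is at most $C\sqrt{p/n}$ by the uniform entropy bound (van der Vaart and Wellner (1996), Theorem 2.14.1). Talagrand's inequality adds $C(\sqrt\delta+m\delta)$.
- Above $m$, all functions are dominated by one sub-exponential variable with mean at most $\delta$. Its empirical mean is at most $C\sqrt\delta$ by Bernstein's inequality.

For large $C$, each bound fails with probability at most $e^{-7q}$. A union bound over a $1/4$-net of at most $9^{p+1}$ vectors $u$ proves (7). Taking $t=\infty$ gives the first assertion of the lemma.

The set $J$ of a cut lies between the index sets of the two slabs with $t=(\tau\pm2\delta)/s$. If $|J|=h$, then (7) forces $|\tau/s-\tau_0|\le C\sqrt\delta$. At $t=\tau_0$ one has $P\xi\xi^\top\mathbf 1_D=\alpha(I-\kappa\omega\omega^\top)$. Monotonicity in the positive semidefinite order then bounds the second term of (1).

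The matrix $I-\kappa\omega\omega^\top$ has eigenvalues in $[\theta,1]$, and its regression coefficient is
$$\Big(I-\frac{\kappa\beta\beta^\top}{s^2}\Big)^{-1}\frac{\kappa\beta}{s^2}=\frac{\kappa\beta}{1+\theta\|\beta\|^2}.$$
The bound on the third term follows. $\square$

### Proof of Lemma 3.2

Fix $J$ with $|J|=h$. For fixed $X$, the map $y\mapsto(\beta,r)=(b_J,y-Xb_J)$ is a linear bijection onto $\mathbb R^p\times\{r:X_J^\top r_J=0\}$. Under this map,
$$dy=\det(S_J)\,\mathbf D(X_J^\top r_J)\,dr\,d\beta,$$
where $\mathbf D$ is the Dirac mass at zero, in the sense of the coarea formula. By that formula, the measure $\mathbf D(X_J^\top r_J)\,dr\,dX$ may be integrated in $X$ first.

Apply this to $f\cdot\mathbf 1\{H(\beta)=J\}$ and sum over $J$. We obtain
$$E\sum_bf(b,X,y)=\int E\Big[\pi_\beta(0\mid r)\;E\big(f(\beta,X,y)\det S_{H(\beta)}\,\big|\,r,\ X^\top\rho=0\big)\Big]\,d\beta.$$
Here $r=r(\beta)$, and $\pi_\beta(\cdot\mid r)$ is the conditional density of $X^\top\rho$ given $r$.

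Given $r$, the rows of $X$ are independent $N(-r_i\beta/s^2,\ I-\beta\beta^\top/s^2)$. Thus $X^\top\rho$ and $X^\beta$ are conditionally independent. Conditioning on $X^\top\rho=0$ therefore amounts to replacing $(X,y)$ by $(X^\beta,y^\beta)$. Moreover, $\pi_\beta(0\mid r)\le s\,(2\pi Q(\beta))^{-p/2}$.

Where $f\neq0$, regularity gives $\det S_{H(\beta)}\le(2n)^p$ and $\pi_\beta(0\mid r)\le(cn)^{-p/2}$. The ball $\|\beta\|\le C_0\sqrt\delta$ has volume at most $(C\delta/p)^{p/2}$. The product of these three bounds is at most $(Cq/p)^{p/2}\le e^{C_1q}$. $\square$

### Proof of Lemma 3.3

**Step 1: a convex remainder.** For a center $b\in\mathbb R^p$, write $r_i=r_i(b)$ and $\lambda=\tau(b)^2$. For $(v,t)\in\mathbb R^{p+1}$ define
$$B(v,t)=\sum_i\psi(r_i,x_i^\top v),$$
$$\psi(r,z)=\big((r-z)^2-\lambda-t\big)_+-\mathbf 1\{r^2>\lambda\}(r^2-2rz-\lambda-t).$$
Each summand is nonnegative and convex in $(v,t)$. Put
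$$\Psi(v,t)=(1-\alpha\theta)\|v\|^2+\frac{\phi(\tau_0)}{2\tau_0}\,t^2.$$

Let $\eta>0$ be small. We claim that for $K\ge1/\eta$ large and then $\delta\le\eta^2$ small, with probability at least $1-Ce^{-q}$, every local minimum $b$ satisfies
$$\sup_{\|(v,t)\|\le d}\big|B(v,t)/n-\Psi(v,t)\big|\le C\eta d^2\qquad\text{for all }d\in[K\delta,\eta].\tag{8}$$
By Lemmas 3.1 and 3.2, it suffices to fix a nonrandom $b$ and consider the event that $b$ is regular for $(X^b,y^b)$ and (8) fails for that sample. We show that this event has probability at most $e^{-(C_1+1)q}$.

Fix $d\in[K\delta,2\eta]$ and $\|(v,t)\|\le4d$. The projection moves $x_i^\top v$ by $-\rho_i\zeta^\top v$. Given $r$, the vector $\zeta$ is Gaussian, with mean of norm at most $\|b\|$ and covariance at most $I/Q(b)$. So for regular $b$, outside an event of probability $e^{-c\eta^2n}$, all these moves are at most $\eta d$. Then the function $B$ of the projected sample lies between the two sums $\sum_i\psi^\pm(r_i,x_i^\top v)$ of the original sample. Here $\psi^\pm(r,z)$ are the maximum and minimum of $\psi(r,z')$ over $|z'-z|\le\eta d$.

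Treat $\lambda$ as fixed for the moment. Let $\iota$ be the indicator of $\big||r|-\sqrt\lambda\big|\le|z|+C|t|$. When $\iota=0$, the inequalities $r^2>\lambda$ and $(r-z)^2>\lambda+t$ hold or fail together. Therefore
$$\psi\le Cz^2+C(|z|+|t|)\,\iota,\qquad |\partial_z\psi|\le C|z|+C\iota.$$
Given $x_i$, the residual $r_i$ has a bounded density. It follows that
$$E(\psi^\pm)^m\le C^mm!\,d^{m+1}\quad(m\ge1),\qquad E(\psi^+-\psi^-)\le C\eta d^2.\tag{9}$$

The mean $E\psi$ is the first-order Taylor remainder, at $(b,\lambda)$, of the function
$$(\beta,\mu)\mapsto E\big((1+\|\beta\|^2)Z^2-\mu\big)_+.$$
Its Hessian at $(0,\tau_0^2)$ equals that of $\Psi$, and is Lipschitz nearby with a constant free of $p$. Hence $E\psi=\Psi(v,t)+O(\eta d^2)$.

In fact $\lambda$ is an order statistic. Condition on $\lambda$, on $H(b)$ and on the index attaining $\lambda$. The observations are then independent. Of these, $h-1$ are conditioned on $r^2<\lambda$, and $n-h$ on $r^2>\lambda$. The remaining one contributes a term with $m$th moment at most $C^mm!\,d^m$.

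By regularity, $P(r^2\le\lambda)=\alpha+O(\sqrt\delta)$. So the conditional means of the two sums are
$$n\big(1+O(\sqrt\delta)\big)E\psi^\pm+O(d)=n\Psi(v,t)+O(\eta nd^2),$$
where we used $nd\ge1/\eta$. By (9) and Bernstein's inequality, the projected sample satisfies $|B/n-\Psi|\le C\eta d^2$ at the point $(v,t)$, except with probability $Ce^{-c\eta^2nd}$.

Apply this on an $\eta d$-net of the ball of radius $4d$, which has at most $(9/\eta)^{p+1}$ points. The convex hull of the net contains the ball of radius $3d$, so $0\le B\le Cnd^2$ on that ball. By convexity, $B$ is $Cnd$-Lipschitz on the ball of radius $2d$. The bound therefore extends from the net to the whole ball of radius $d$.

Summing over $d=2^jK\delta$, the total failure probability is at most
$$C(9/\eta)^{p+1}\sum_{j\ge0}e^{-c\eta^22^jKq}\le e^{-(C_1+1)q}$$
for large $K$. This proves (8).

**Step 2: proof of (a).** Take $d_0=c\eta$. Given a cut as in the lemma, set $H=H(b)$, $v=\beta-b$ and $t=\tau^2-\lambda$, so that $\|(v,t)\|\le Cd$. In squared residuals, the slack of the cut is at most $C\delta\le d$.

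Hence each $i\in J\setminus H$ contributes at least $d$ to $B(v,t+2d)$. Likewise each $i\in H\setminus J$ contributes at least $d$ to $B(v,t-2d)$. Both values are at most $Cnd^2$ by (8), which gives (a).

**Step 3: proof of (b) and (c).** The smooth convex function
$$B_J(v',t')=\sum_{i\notin J}\big(r_i(b+v')^2-\lambda-t'\big)-\sum_{i\notin H}\big(r_i^2-2r_ix_i^\top v'-\lambda-t'\big)$$
lies below $B$. Let $J_0=\{i:|r_i(\beta)|\le\tau\}$. Applying (a) to $J$ and to $J_0$,
$$B(v,t)-B_J(v,t)=\sum_{i\in J\triangle J_0}|r_i(\beta)^2-\tau^2|\le C\delta nd\le C\eta nd^2.$$
Write $z=(v,t)$. For $\|u\|=\sqrt\eta\,d$, convexity and (8) give
$$u^\top\nabla B_J(z)\le B(z+u)-B(z)+C\eta nd^2\le n\,u^\top\nabla\Psi(z)+C\eta nd^2.$$
Thus $\|\nabla B_J(z)-n\nabla\Psi(z)\|\le C\sqrt\eta\,nd$. Since $G_H(b)=0$,
$$\partial_{t'}B_J(z)=|J|-h,\qquad \nabla_{v'}B_J(z)=2G_J(\beta)+2X^\top Xv.$$
Finally, $\|X^\top X/n-I\|\le C\eta$ and $t=2\tau_0(\tau-\tau(b))+O(\eta d)$. Choosing $\eta$ with $C\sqrt\eta\le\varepsilon$ yields (b) and (c). $\square$

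### Proof of Theorem 3.1

Work on the events of Lemmas 3.1 and 3.3, with $\varepsilon$ a small constant. Let $b$ be a local minimum. Let $(\beta,\tau,J)$ be a cut with $|J|=h$ and $\|\beta\|\le C\sqrt\delta$, and put
$$d=\max\{\|\beta-b\|,\ |\tau-\tau(b)|,\ K\delta\}.$$
By (1), $d\le d_0$ when $\delta$ is small. Lemma 3.3(b) gives $|\tau-\tau(b)|\le C\varepsilon d<d$, so that $d=\max\{\|\beta-b\|,K\delta\}$.

By (1), $\|S_J/h-I\|\le C\sqrt\delta$. Lemma 3.3(c) then gives $\|b_J-b-\kappa(\beta-b)\|\le C(\varepsilon+\sqrt\delta)d$. Altogether,
$$\|b_J-b\|\le(1-\theta/2)\,d,\qquad |\tau-\tau(b)|\le d,\qquad |J\,\triangle\,H(b)|\le Cnd.\tag{10}$$

(i) Apply (10) to the cut $(b',\tau(b'),H(b'))$, for which $b_J=b'$. The first inequality forces $d=K\delta$.

(ii) By (1), the first iterate has norm at most $C$, and the later iterates satisfy $\|\beta_{m+1}\|\le\kappa\|\beta_m\|+C\sqrt\delta$. After $C\log(1/\delta)$ steps they stay in a ball of radius $C\sqrt\delta$. From then on (10) applies with $b=\widehat\beta$. After $C\log(1/\delta)$ further steps they stay within $K\delta$ of $\widehat\beta$.

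(iii) Apply Lemma 3.3(c), with $c\varepsilon$ in place of $\varepsilon$, to the cut $(0,\tau(0),H(0))$ with $d=C\sqrt\delta$. $\square$

### Proof of Corollary 3.1

Run $C\log(1/\delta)$ concentration steps to obtain $\beta$. Put $J=H(\beta)$ and $m_j=|r_j(\beta)^2-\tau(\beta)^2|$. For $H=H(\widehat\beta)$, Theorem 3.1(ii) gives
$$\sum_{j\in H\triangle J}m_j=Q_H(\beta)-Q_J(\beta)\le Q_H(\beta)-Q_H(\widehat\beta)\le2n\|\beta-\widehat\beta\|^2\le C\delta^2Q(\beta).$$
Here $Q(\beta)\asymp n$ by (1).

List all sets $D$ with $\sum_{j\in D}m_j\le C\delta^2Q(\beta)$. This family is closed under taking subsets, so depth-first search lists it at polynomial cost per member. Among the sets $J\triangle D$ of size $h$, return the fit with the least RSS. This fit is $\widehat\beta$.

By Lemma 3.3(a), $\#\{j:m_j\le d\}\le Cnd$ for all $d\ge\delta$; the bound is trivial once $d$ exceeds a constant. Hence $\sum_je^{-m_j/\delta}\le Cq$. The list therefore has at most
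$$e^{Cq}\prod_j\big(1+e^{-m_j/\delta}\big)\le e^{Cq}$$
members. $\square$

### Proof of Lemma 3.4

In the remaining proofs $p$ may be assumed large, since otherwise the probability bounds are vacuous.

For $i\ne j$, the squared distance from $x_i$ to the span of $x_j$ is $\chi^2_{p-1}$. We have $P(\chi^2_m\le um)\le(eu)^{m/2}$ and $n^2\le e^{2p}$. So all these squared distances are at least $cp$, with probability at least $1-e^{-p}$. On the event of Lemma 3.1, we also have $\|X\|^2\le2n$ and $\mathrm{RSS}(J)\ge Q(\widehat\beta)\ge h\theta/2$.

Write $r_i=r_i(b_J)$, and let $i\in J$ maximize $|r_i|$ over $J$. Then $r_i^2\ge\theta/2$. For $j\notin J$, let $J'$ be $J$ with $i$ replaced by $j$. The vector $G=G_{J'}(b_J)=x_jr_j-x_ir_i$ satisfies $\|G\|^2\ge cp$. Hence, for a suitable $c_0$,
$$\mathrm{RSS}(J')=\mathrm{RSS}(J)+r_j^2-r_i^2-G^\top S_{J'}^{-1}G\le\mathrm{RSS}(J)+r_j^2-r_i^2-3c_0\delta.$$
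Minimality of $J$ gives $\mathrm{RSS}(J')\ge\mathrm{RSS}(J)-2c_0\delta$, and (2) follows. $\square$

### Proof of Lemma 3.5

Work on the events of Lemmas 3.1, 3.3 and 3.4. Fix a constant $\eta\in(0,1]$ with $8\tau_0\eta\le c_0$, and put $a=\eta\delta$. A large constant $A$ is chosen below. The symbol $o(\cdot)$ refers to $\delta\to0$ with these constants fixed.

**Step 1: a perturbed sample.** Let $y'=y+aR$. Let $(b,\tau,H)$ and $(b',\tau',H')$ be the LTS fit, cutoff and retained set for the responses $y$ and $y'$, respectively.

The second triple is a cut for $y$. By (1), $\|S_{H'}^{-1}\|\le C/n$, so $\|b'-b_{H'}\|\le Ca$. Then (1) gives $\|b'\|\le C\sqrt\delta$, and (10) gives
$$\|(b',\tau')-(b,\tau)\|\le K_1\delta,\qquad |H'\triangle H|\le K_1p,\tag{11}$$
for a constant $K_1$.

**Step 2: a smooth reference.** Let $U\sim N(0,I_{p+1}/p)$ be independent of everything else. Then $\|U\|\le2$ except with probability $e^{-cp}$. For $A\ge\max(K,K_1,2)$, put
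$$(\beta^\circ,\tau^\circ)=(b,\tau)+A\delta U.$$
Let $\chi$ equal 1 on $(-\infty,-1]$, equal 0 on $[1,\infty)$, and be linear in between. For a response vector $z$, set
$$\chi_j(z)=\chi\Big(\frac{|z_j-x_j^\top\beta^\circ|-\tau^\circ}{A\delta}\Big).$$
Let $w_j$ and $w_j'$ be $y_j-x_j^\top\beta^\circ$ and $y_j'-x_j^\top\beta^\circ$, clipped to $[-2\tau_0,2\tau_0]$. The signs $R$ are independent of $(X,y,w)$. Write
$$D=\sum_jR_jw_j\big(\mathbf 1_{H'}(j)-\mathbf 1_H(j)\big)=D_1+D_2+D_3,$$
where the three sums use the respective differences
$$\mathbf 1_{H'}(j)-\chi_j(y'),\qquad \chi_j(y')-\chi_j(y),\qquad \chi_j(y)-\mathbf 1_H(j).$$
Apply Lemma 3.3(a) to the sets $\{j:|r_j(\beta^\circ)|\le\tau^\circ\pm2A\delta\}$. Together with (11), it shows that $D_1$ and $D_3$ each have at most $CAp$ nonzero terms.

*The sum $D_2$.* In any nonzero term, $|r_j(\beta^\circ)|$ is close to $\tau_0$, and the perturbation changes it by $aR_j\operatorname{sign}(w_j)$. Since $\chi$ is decreasing, every term is nonpositive. If $\big||r_j(\beta^\circ)|-\tau^\circ\big|\le A\delta/2$, the term is at most $-\tau_0\eta/(4A)$. By Lemma 3.3(b) with $d=3A\delta$, there are at least $\phi(\tau_0)Ap$ such indices. Thus
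$$D_2\le-c_1p,\qquad c_1=\eta\tau_0\phi(\tau_0)/4.$$
The constant $c_1$ does not depend on $A$.

*The sum $D_3$.* Given $(X,y,U)$, its coefficients are fixed. By Hoeffding's inequality, $D_3\le c_1p/4$ except with probability $e^{-cp/A}$.

*The sum $D_1$.* Replacing $w_j$ by $w_j'$ changes it by at most $CaAp=o(p)$. Call the new sum $D_1'$. Its coefficients are functions of $(X,y',\beta^\circ,\tau^\circ)$. Let $\mathcal B$ be the event that $D_1'\ge c_1p/4$, at most $CAp$ of these coefficients are nonzero, and $\|y'\|\le3\sqrt n$.

Consider a second law $\widetilde P$, under which $(\beta^\circ,\tau^\circ)=(b',\tau')+A\delta U$ instead. Under $\widetilde P$, given $(X,y',\beta^\circ,\tau^\circ)$, the signs are independent with means $\tanh(ay_j')$. Under the last two conditions in $\mathcal B$, the conditional mean of $D_1'$ is at most $Ca\sqrt{Apn}=o(p)$. Hoeffding's inequality gives $\widetilde P(\mathcal B)\le e^{-cp/A}$.

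Given $(X,y,R)$, the two laws differ by a Gaussian shift. When (11) holds, their likelihood ratio has conditional second moment at most $e^{K_1^2p/A^2}$. By Cauchy–Schwarz,
$$P\big(\mathcal B\text{ and (11)}\big)\le\exp\Big(\frac{K_1^2p}{2A^2}-\frac{cp}{2A}\Big).$$
Now fix $A$ so large that this exponent is at most $-cp/(4A)$. Combining the three bounds, for small $\delta$ we have, with probability at least $1-Ce^{-cp}$,
$$D\le-c_1p/3.\tag{12}$$

**Step 3: return to the original sample.** Optimality of $(b',H')$ for $y'$ gives
$$\sum_{j\in H'}\big(r_j(b')+aR_j\big)^2\le\sum_{j\in H}\big(r_j(b)+aR_j\big)^2.$$
The terms $ha^2$ cancel, and so
$$\mathrm{RSS}(H')+2a\sum_{j\in H'}R_jr_j(b')\le\mathrm{RSS}(H)+2a\sum_{j\in H}R_jr_j(b).$$

By Hoeffding's inequality and a net, $\|\sum_{j\in H}R_jx_j\|\le C\sqrt{np}$ except with probability $e^{-p}$. By (11) and $\|X\|^2\le2n$, the same bound holds for $H'$. Replacing both $b$ and $b'$ by $\beta^\circ$ therefore changes the two signed sums by at most $C\delta\sqrt{np}=o(p)$. After this replacement, the terms in $H\cap H'$ cancel.

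For $j\in H\triangle H'$,
$$|r_j(\beta^\circ)-w_j|\le|x_j^\top(\beta^\circ-b)|+|x_j^\top(\beta^\circ-b')|.$$
By Cauchy–Schwarz, these errors also total at most $C\delta\sqrt{np}=o(p)$. We conclude that
$$\mathrm{RSS}(H')+2aD\le\mathrm{RSS}(H)+o(ap).\tag{13}$$

Take $f_j=4aR_jw_j$, so that $|f_j|\le c_0\delta$, and write $f(J)=\sum_{j\in J}f_j$. Then $f(H')-f(H)=4aD$. By (12) and (13),
$$\mathrm{RSS}(H')+f(H')\le\mathrm{RSS}(H)+f(H)-c_1ap/2.$$
Let $J$ minimize $\mathrm{RSS}+f$ over sets of size $h$. It satisfies (2) by Lemma 3.4. Since $\mathrm{RSS}(J)\ge\mathrm{RSS}(H)$, we get $f(J)-f(H)\le-c_1ap/2$. This is (3). $\square$

### Proof of Theorem 3.2

The upper bound on $\mathcal N$ follows from Theorem 2.1 and Markov's inequality. The upper bound on the diameter is Theorem 3.1(i).

For the lower bound on $\mathcal N$, condition on $(X,y,w)$. On the event of Theorem 3.1(i), every stable set $J$ has $|J\triangle H|\le Cp$. By Hoeffding's inequality, each such set satisfies (3) with probability at most $e^{-2c_2p}$, for a constant $c_2>0$.

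If $\mathcal N\le e^{c_2p}$, the conditional probability that some stable set satisfies (3) is therefore at most $e^{-c_2p}$. By Lemma 3.5, such a set exists except with probability $Ce^{-cp}$. Hence
$$P\big(\mathcal N\le e^{c_2p}\big)\le Ce^{-cp}.$$

Finally, let $J$ be the set of Lemma 3.5. Since $|w_j|\le2\tau_0$, inequality (3) implies $|J\setminus H|\ge cp$. By (2) and $\mathrm{RSS}(J)\ge\mathrm{RSS}(H)$,
$$c_0\delta\,|J\setminus H|\le Q_H(b_J)-Q_J(b_J)\le Q_H(b_J)-Q_H(\widehat\beta)\le2n\|b_J-\widehat\beta\|^2.$$
Thus $\|b_J-\widehat\beta\|\ge cp/n$. $\square$
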